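# A NEWTON–WEISZFELD ALGORITHM FOR SUMS OF EUCLIDEAN NORMS: ONE SOLVE PER ITERATION AND AN EXPLICIT BOUND FOR THE ONSET OF QUADRATIC CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's N-Weiszfeld algorithm minimizes a sum of $m$ Euclidean norms with one weighted least squares solve per iteration. Its convergence theorem assumes linear independence at a limit point and nonzero residual components along the way, and it gives no rate. We propose a modified algorithm that also uses one such solve per iteration. We analyze it in exact arithmetic, assuming only that the coefficient matrix has full row rank. It produces a duality gap below $\epsilon$, relative to the initial residual, within $O(\sqrt m\log(m/\epsilon))$ iterations. The iterates converge to a solution. After $O(\sqrt m\log K)$ iterations they converge Q-quadratically, jointly with the multipliers of the nonzero residuals. Here $K$ is a finite condition number defined by the primal problem alone. Linear independence, strict complementarity and uniqueness of the solution are not required. We also show that the unmodified algorithm can converge only linearly on a smooth nondegenerate problem.

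**Key Words.** location problem, sum of Euclidean norms, Weiszfeld method, Newton method, degeneracy, iteration complexity

## 1. Location Problems and Sums of Norms.

Fermat asked for the point whose total distance from three given points is least. A modern form of his question places several new facilities $x_i\in\mathbb R^l$ among existing facilities $c_j\in\mathbb R^l$. With nonnegative weights for the traffic between facilities, it reads

$$\min\ \sum_{i,j}w_{ij}\|x_i-c_j\|+\sum_{i<j}\omega_{ij}\|x_i-x_j\|.\tag{1}$$

Each term is the norm of an affine function, so (1) is a special case of

$$\min_{x\in\mathbb R^n}\ \psi(x)=\sum_{i=1}^m\|r_i(x)\|,\qquad r_i(x)=A_i^Tx-b_i,\tag{2}$$

with $A_i\in\mathbb R^{n\times l}$ and $b_i\in\mathbb R^l$. We assume throughout that $A=[A_1,\dots,A_m]$ has full row rank.

The function $\psi$ has kinks where residuals vanish, and solutions often lie there. Fast methods are usually analyzed under some of three conditions at a solution $x^*$. *Linear independence* asks that the columns of the $A_i$ with $r_i(x^*)=0$ be independent. *Strict complementarity* asks that these residuals admit optimal multipliers of norm less than one. A *second-order condition* makes $x^*$ isolated. Each can fail. In (1), linear independence fails as soon as three mutually linked new facilities coincide.

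The classical method is Weiszfeld's [17], which solves one weighted least squares problem per iteration. Projected Newton methods were developed by Overton [12] and by Calamai and Conn [2]. Li [7] kept the form of the Weiszfeld iteration and moved its weights towards those of a Newton process. Theorem 4 of [7] states that all limit points are optimal, provided that no residual component vanishes at an iterate and linear independence holds at a limit point. Superlinear convergence was observed there and left open.

Later work has followed two lines. Interior point methods [1, 19] need no regularity, and Xue and Ye [19] proved an iteration bound of order $\sqrt m\log(1/\epsilon)$. Smoothing Newton methods converge quadratically [13]. Zhou, Toh and Sun [21] obtained this rate without strict complementarity, while keeping nonsingularity conditions at the solution. For second-order cone programs, Mohammad-Nezhad and Terlaky [8] pass from the central path to a quadratically convergent Newton method under primal and dual nondegeneracy. Recent results for composite problems require an error bound on the optimality residual and a nonsmooth subproblem at each step [5], or a polyhedral regularizer and a tilt-stable minimizer [11].

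In this paper we propose a modification of Li's algorithm that obtains the guarantees of both lines with none of the three conditions. It uses one weighted least squares solve per iteration, no larger than Weiszfeld's. Its best duality gap decreases at a linear rate depending only on $m$. Its iterates, together with the multipliers of the nonzero residuals, converge Q-quadratically after an explicit number of iterations. In exact arithmetic it reaches primal accuracy $\epsilon$ in

$$O\big(\sqrt m\,\log K+\log\log(1/\epsilon)\big)$$

solves. When the solution is unique, $K$ is determined by $A$, the quadratic growth constant of $\psi$, and the smallest nonzero optimal residual. No multiplier enters its definition. The main device is to let the solve that produces a Newton step also perform an interior point step for the multipliers of the vanishing residuals.

In §2 we recall Li's algorithm and show why it has to be changed. A Newton process on a face is described in §3 and is globalized in §4. The algorithm is assembled in §5, and the main result, Theorem 9, is proved in §6. A highly degenerate example is examined in §7, and §8 concludes.

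We use the following notation. Vectors in $\mathbb R^{ml}$ consist of $m$ blocks. For an index set $J$, the symbols $v_J$ and $A_J$ collect the blocks in $J$. Put

$$L=\operatorname{range}(A^T),\qquad \mathcal A=L-b,\qquad M_J=\{v_J:v\in L\},\qquad \phi(r)=\sum_i\|r_i\|.$$

Thus (2) minimizes $\phi$ over $\mathcal A$. The optimal value is $\psi^*$, the compact set of optimal residual vectors is $S$, and $S_J=\{r\in S:r_J=0\}$. We write $\|v\|_U=(v^TUv)^{1/2}$. If $r(x^0)=0$ at the starting point, the problem is solved. Otherwise we multiply $b$ and $x^0$ by a common factor so that

$$\|r(x^0)\|=1/4,\qquad\text{and hence}\qquad \psi^*\le\sqrt m/4.\tag{3}$$

## 2. The Weiszfeld and N-Weiszfeld Algorithms.

For $v\ne0$ in $\mathbb R^l$ let $g(v)=v/\|v\|$ and $H(v)=(I-g(v)g(v)^T)/\|v\|$. These and later maps are applied block by block. Given a block diagonal positive definite matrix $W$ and a vector $h$, a *solve* computes

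$$AWA^Td_x=-Ah,\qquad d=A^Td_x,\qquad \lambda^+=h+Wd.\tag{4}$$

The first equation is the normal equation of a weighted least squares problem. It implies $A\lambda^+=0$.

The Weiszfeld step takes $h=g(r)$ and $W=R=\operatorname{bdiag}(I/\|r_i\|)$. The N-Weiszfeld step, in the report version of [7], takes $h=g(r)$ and

$$W=\theta R+(1-\theta)\big(H+\operatorname{diag}(|g-\lambda|/|r|)\big),$$

with componentwise operations. The parameter $\theta$ is set from three numbers:

- $\epsilon_0$ is the largest component of $\min(|r|/\|r\|_\infty,|g-\lambda|)$.
- $\epsilon_1$ is defined likewise, with each component of $|r|$ replaced by the norm of its block.
- $\epsilon_2$ is the largest $\|g_i-\lambda_i\|_\infty$ among blocks with $\|\lambda_i\|>1$, or zero if there is no such block.

Let $\bar\epsilon=\max(\epsilon_1,\epsilon_2)$ and fix $\rho_0\in(0,1)$. Then $\theta=1$ if $\epsilon_0<\rho_0\bar\epsilon$, and $\theta=\bar\epsilon/(1+\bar\epsilon)$ otherwise. The method starts with $\lambda^0=0$ and takes the unit step whenever that step lowers $\psi$.

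The regularity conditions of §1 do not make this iteration superlinear.

**PROPOSITION 1.** *For $\psi(x)=\|(x,1)\|$ and $0<x^0<1$, the N-Weiszfeld iterates are positive, tend to the solution $0$, and satisfy $x^{k+1}/x^k\to1/2$.*

*Proof.* Let $s=\sqrt{1+x^2}$, so that $g=(x/s,1/s)$. In this proof subscripts denote scalar components. The equation $A\lambda=0$ gives $\lambda_1=0$.

Suppose that $0<x<1$ and $|g_2-\lambda_2|\le1$, as is true initially. Then $\epsilon_0=\bar\epsilon=\|g-\lambda\|_\infty$, so $\theta=\bar\epsilon/(1+\bar\epsilon)\le1/2$. Since $W_{11}=1/s+(1-\theta)/s^3$,

$$x+d_x=\frac{1-\theta}{s^2+1-\theta}\,x\in(0,x/2),$$

and the unit step is taken. Both the new $g_2$ and $\lambda_2^+=1/s+(1-\theta)x|d_x|/s^3$ lie in $[1/s,1/s+x^2]$. Hence the supposition persists, $x^k\to0$ and $\theta^k\to0$. The displayed ratio tends to $1/2$. ∎

The slow rate is caused by a vanishing component of a nonzero residual. The weights used below treat each block as a whole.

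## 3. A Newton Process on a Face.

Call $\lambda$ *dual feasible* if $A\lambda=0$ and $\|\lambda_i\|\le1$ for all $i$. Whenever $A\lambda=0$, the number $\lambda^Tr$ is the same for all $r\in\mathcal A$. The condition $0\in\partial\psi(x)$ therefore takes the following familiar form; see, e.g., [12].

**THEOREM 2.** *A vector $r\in\mathcal A$ belongs to $S$ if and only if some dual feasible $\lambda$ satisfies $\lambda_i^Tr_i=\|r_i\|$ for all $i$. Such a $\lambda$, called a dual solution, satisfies these equations for every $r\in S$.*

If $A\lambda=0$ and $\beta(\lambda)=\max\{1,\|\lambda_1\|,\dots,\|\lambda_m\|\}$, then $\lambda/\beta(\lambda)$ is dual feasible. This gives the computable bound

$$\psi(x)-\psi^*\le\operatorname{gap}(x,\lambda):=\psi(x)-\lambda^Tr(x)/\beta(\lambda).\tag{5}$$

We shall use two elementary estimates. For nonzero $v,v'$ and $\|w\|\le\|v\|/2$,

$$\|g(v')-g(v)\|\le\frac{2\|v'-v\|}{\|v\|},\qquad \|g(v+w)-g(v)-H(v)w\|\le\frac{4\|w\|^2}{\|v\|^2}.\tag{6}$$

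The first follows from the triangle inequality. For the second, let $w_\perp$ be the part of $w$ orthogonal to $v$. The second derivative of $g$ along $w$ is $-(2(g^Tw)w_\perp+\|w_\perp\|^2g)/\|v\|^2$. Its norm is at most $2\|w\|^2/\|v\|^2$, and Taylor's theorem applies.

Now let $J$ be a guess of the set of residuals that vanish at a solution, and let $B$ be its complement. For a pair with $A\lambda=0$, optimality on the face $\{r_J=0\}$ is measured by

$$\eta=\|r_J\|+\|g_B(r)-\lambda_B\|.\tag{7}$$

When $\eta>0$, the *Newton step* is the solve (4) with

$$W_B=H_B(r)+\eta I,\qquad h_B=g_B(r),\qquad W_J=\eta^{-3}Q,\qquad h_J=u+W_Jr_J.\tag{8}$$

The vector $u$ and the block diagonal matrix $Q\succeq I$ are chosen in §4. The new multipliers are

$$\lambda_B^+=g_B(r)+W_Bd_B,\qquad \lambda_J^+=u+W_J(r+d)_J.\tag{9}$$

The large weight $W_J$ drives $r_J$ to zero without a rank condition on $A_J$. The term $\eta I$ controls movement along a nontrivial solution set.

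## 4. Towards Global Convergence: Two Smoothing Paths.

The Newton step needs a starting point and a guess $J$. It also needs a way to detect a wrong guess. One smoothing function serves both purposes. For $z\in\mathbb R^l$ put $s=\sqrt{1+\|z\|^2}$ and $f(z)=s-\log(1+s)$. Its gradient and Hessian are

$$p(z)=\frac z{1+s},\qquad V(z)=\frac1{1+s}\Big(I-\frac{zz^T}{s(1+s)}\Big).$$

The matrix $V$ has eigenvalue $1/(s(1+s))$ along $z$ and $1/(1+s)$ orthogonally to $z$. Direct substitution gives

$$\|z\|_V\le1,\qquad p^Tz\ge\|z\|-1,\qquad \|p\|_{V^{-1}}\le\|z\|,\qquad 1-\|p\|^2=\frac2{1+s}.\tag{10}$$

For a block vector $z$ and $\nu\ge0$, consider

$$F(z)=\sum_if(z_i)+\tfrac\nu2\|z\|^2-c^Tz,\qquad u=p(z)+\nu z,\qquad U=V(z)+\nu I.$$

On an affine set parallel to a subspace $M$, the Newton correction for $F$ is the $\Delta\in M$ with $u+U\Delta-c\perp M$. The Newton decrement is

$$\Lambda(z,\nu,c)=\|\Delta\|_U=\max\{(u-c)^Tw:\ w\in M,\ \|w\|_U\le1\}.\tag{11}$$

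Up to a constant, $f$ is the Legendre transform of the barrier $-\log(1-\|\lambda\|^2)$. Hence $f$ is standard self-concordant [10, §2.4], and so is $F$ on any affine set. For such a function, a full Newton step from a point with decrement $\Lambda<1$ leads to a decrement at most $(\Lambda/(1-\Lambda))^2$ [9, Theorem 4.1.14]. In particular,

$$\Lambda(z,\nu,c)\le\tfrac14\quad\Longrightarrow\quad\Lambda(z+\Delta,\nu,c)\le\tfrac19.\tag{12}$$

The *outer path* supplies starting points. Let $a=1/(25\sqrt m)$, $\mu_j=(1+a)^{-j}$ and $y^0=x^0$. *Path step* $j$ is the solve (4) with

$$z=r(y^j)/\mu_j,\qquad W=V(z)/\mu_j,\qquad h=p(z).\tag{13}$$

It sets $\hat\lambda^j=\lambda^+$ and $y^{j+1}=y^j+d_x$. Here $d/\mu_j$ is the Newton correction for $F$ on $\mathcal A/\mu_j$, with $\nu=0$ and $c=0$.

The *inner path* tests the guess $J$. A minimizer on the face solves (2) if the equation $A_J\lambda_J=-A_Bg_B$ has a solution with all $\|\lambda_i\|\le1$. We look for one of the form $p(z)+\nu z$ while decreasing $\nu$. Given $z$, indexed by $J$, and $\nu>0$, we complete (8) by

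$$u=p(z)+\nu z,\qquad Q=U/\nu,\qquad \Delta=\frac{(r+d)_J}{\nu\eta^3}.\tag{14}$$

Then (9) becomes

$$\lambda_J^+=u+U\Delta=p(z)+V(z)\Delta+\nu(z+\Delta).\tag{15}$$

Thus the correction $\Delta$ is read off from the Newton step, with no further solve.

If $\eta=0$, we define the Newton step by $d_x=0$, $\lambda_B^+=\lambda_B$ and $\Delta=A_J^T\zeta$, where $A_JUA_J^T\zeta=A_J(\lambda_J-u)$. These are again least squares normal equations, and they determine $\Delta$ uniquely. We define $\lambda_J^+$ by (15), so that $A\lambda^+=0$ still holds.

## 5. The Proposed Algorithm.

FIG. 1 alternates between the outer path and phases of Newton steps on a fixed face.

> **The F-Weiszfeld Algorithm.** Given $x^0$ satisfying (3), set $T=1$.
>
> **Step 1.** Take the next $T$ path steps (13). Let $j$ be the index of the last one.
>
> **Step 2.** Open a phase with
> $$x=y^j,\quad\lambda=\hat\lambda^j,\quad\tau=\mu_j^{1/4},\quad J=\{i:\|r_i(x)\|\le\tau\},\quad z=0,\quad\nu=25m.$$
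>
> **Step 3.** Compute the Newton step. Let $\eta^+$ be the value of (7) at $(x+d_x,\lambda^+)$. Accept the step if the following tests, made in order, all hold:
> $$\|d\|\le\tau/4,\qquad\eta^+\le\tau/4,\qquad\|\Delta\|_U\le1/4,\qquad\nu\|z+\Delta\|^2\le2m.\tag{16}$$
> In that case replace $(x,\lambda,z,\tau,\nu)$ by $(x+d_x,\lambda^+,z+\Delta,\tau/2,\nu/(1+a))$ and repeat Step 3.
>
> **Step 4.** Otherwise close the phase. Let $T$ be the number of Newton steps computed in it, including the rejected one, and go to Step 1.

FIG. 1. *The F-Weiszfeld algorithm, where F stands for face.*

*Remark 1.* Each solve counts as one iteration $k=1,2,\dots$. The iterate $(x^k,\lambda^k)$ is $(y^j,\hat\lambda^j)$ after path step $j$. It is the updated pair after an accepted Newton step, and the previous pair after a rejected one. There is no line search, and $\psi(x^k)$ need not decrease monotonically.

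*Remark 2.* Zero residuals cause no difficulty. The path weights are defined everywhere, and Lemma 5 shows that the first test in (16) keeps the residuals in $B$ away from zero.

*Remark 3.* Several ingredients are known. The outer path is a short-step barrier method, as in [19], and $f$ was used for the geometric median in [3]. Identifying a face and then finishing on it goes back to [12, 20] and is used in [8, 18]. Regularization proportional to an optimality measure is studied in [6]. Large weights enforce equations in [15] and underlie the layered steps of [16]. Our contribution is the inner path carried by the Newton solve, together with the resulting analysis.

## 6. Global and Local Convergence Properties.

The main result is Theorem 9. We first define the condition number and prove six lemmas. No attempt is made to optimize constants.

Call $K\ge10m$ *admissible* if the following hold for every index set $J$ and every index $i$.

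- **(K1)** For each $w\in M_J$ there is $v\in L$ with $v_J=w$ and $\|v\|\le K\|w\|$.
- **(K2)** If $S_J\ne\emptyset$, then $\operatorname{dist}(r,S_J)^2\le K(\phi(r)-\psi^*)$ for all $r\in\mathcal A$ with $r_J=0$ and $\phi(r)\le3m$.
- **(K3)** If $S_J=\emptyset$, then $\|r_J\|\ge1/K$ for all $r\in S$.
- **(K4)** Either $r_i=0$ for all $r\in S$, or $\|r_i\|\ge4m/K$ for some $r\in S$.

Any number larger than an admissible one is admissible. Condition (K1) involves only $A$ and is a block form of the condition measure in [16]. If the solution is unique, (K2) is a single quadratic growth condition, and (K3) and (K4) concern only the smallest nonzero optimal residual. The algorithm does not use $K$.

Fix an arbitrary dual solution $\lambda^*$. The growth argument in the first lemma is the one known for group norms; see [22].

**LEMMA 3.** *Every problem (2) has an admissible $K$.*

*Proof.* Conditions (K1), (K3) and (K4) hold for large $K$ by linear algebra and compactness of $S$.

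For (K2), let $C_i$ be the ray spanned by $\lambda_i^*$ if $\|\lambda_i^*\|=1$, and let $C_i=\{0\}$ otherwise. Put $C=\prod C_i$ and $\pi_i=\|r_i\|-\lambda_i^{*T}r_i\ge0$. On $\mathcal A$ we have $\phi(r)-\psi^*=\sum\pi_i$, so $S=\mathcal A\cap C$. In the two cases, respectively,

$$\operatorname{dist}(r_i,C_i)^2\le\big\|r_i-\|r_i\|\lambda_i^*\big\|^2=2\|r_i\|\pi_i,\qquad \operatorname{dist}(r_i,C_i)^2\le\frac{\|r_i\|\pi_i}{1-\|\lambda_i^*\|}.$$

Thus $\operatorname{dist}(r,C)^2$ is at most a constant times $\phi(r)-\psi^*$ when $\phi(r)\le3m$.

Hoffman's bound [4] states that if two polyhedra $P$ and $C$ meet, then $\operatorname{dist}(r,P\cap C)$ is at most a constant times $\operatorname{dist}(r,C)$ for $r\in P$. Apply it to each of the finitely many sets $P=\{r\in\mathcal A:r_J=0\}$ that meet $C$. ∎

**LEMMA 4.** *(a) If $z,\Delta\in\mathbb R^l$ and $\|\Delta\|_{V(z)}\le1/4$, then $\lambda=p(z)+V(z)\Delta$ satisfies*

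$$1-\|\lambda\|\ge\frac{23}{32(1+s)},\qquad\|z\|-\lambda^Tz\le\frac54.\tag{17}$$

*(b) In every path step, (17) holds for each block of $z=r(y^j)/\mu_j$ and $\hat\lambda^j$. Hence $\hat\lambda^j$ is dual feasible and $\operatorname{gap}(y^j,\hat\lambda^j)\le5m\mu_j/4$.*

*Proof.* (a) By (10), $|z^TV\Delta|\le1/4$. Also $\|V\Delta\|^2\le1/(16(1+s))$. Therefore

$$(1+s)(1-\|\lambda\|^2)\ge2-\tfrac12-\tfrac1{16}=\tfrac{23}{16},$$

which gives the first inequality. The second follows from $p^Tz\ge\|z\|-1$.

(b) It suffices to show that the decrement is at most $1/4$ in every path step. For $j=0$ this follows from (3) and $\|p\|_{V^{-1}}\le\|z\|$.

If it holds at step $j$, then $\tilde z=r(y^{j+1})/\mu_j$ has decrement at most $1/9$ by (12). The next path step is taken at $z'=(1+a)\tilde z$. The eigenvalues of $V$ show that $V(z')\succeq V(\tilde z)/(1+a)^2$. They also show that $V((1+t)\tilde z_i)\tilde z_i$ is $V(\tilde z_i)\tilde z_i$ times a number in $(0,1]$ for $t\ge0$. Integrating over $0\le t\le a$ gives

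$$\|p(z')-p(\tilde z)\|_{V(\tilde z)^{-1}}\le a\|\tilde z\|_{V(\tilde z)}\le a\sqrt m.$$

By (11), the decrement at $z'$ is at most $(1+a)(1/9+1/25)<1/4$. ∎

A *state* of a phase is the tuple $(x,\lambda,z,\tau,\nu)$ on entry to Step 3.

**LEMMA 5.** *Let a phase be opened at the residual vector $r^\circ$ with $\tau=\tau_0$. In each of its states, $A\lambda=0$ and*

$$\phi(r)\le2m,\qquad \|r_i\|\ge\tfrac12\|r_i^\circ\|>\tfrac12\tau_0\ \ (i\in B),\qquad\tau\le\sqrt\nu,\qquad\|u-\lambda_J^*\|\le10m,$$

$$\operatorname{gap}(x,\lambda)\le2m\,(2\eta+\beta(\lambda)-1).\tag{18}$$

*If $S_J\ne\emptyset$, then $z,\Delta\in M_J$. After $t\ge1$ accepted steps, $\tau\le2^{-t}$, $\eta\le\tau/2$, and*

$$\beta(\lambda)-1\le8m(1+a)^{(1-t)/2},\qquad\operatorname{gap}(x,\lambda)\le20m^2(1+a)^{(1-t)/2}.\tag{19}$$

*Proof.* The accepted steps have total length at most $\tau_0/2\le1/2$. This gives the bound on $\|r_i\|$. With (3) and Lemma 4 it also gives $\phi(r)\le\sqrt m/4+5m/4+\sqrt m/2\le2m$.

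The update rules give the bounds on $\tau$, and the second test gives $\eta\le\tau/2$. Since $\nu\|z\|^2\le2m$ and $\nu\le25m$, we have $\|u-\lambda_J^*\|\le2\sqrt m+\sqrt{50}\,m\le10m$.

If $\bar r\in S_J$, then $(r+d)_J=(r+d-\bar r)_J\in M_J$. Thus each $\Delta$ lies in $M_J$, and so does $z$.

For (18), write the gap as $\sum_i(\|r_i\|-\lambda_i^Tr_i/\beta)$. A term in $J$ is at most $2\|r_i\|$. A term in $B$ is at most $\|r_i\|(\eta+\beta-1)$. Summing proves (18).

Finally, the $t$-th accepted step uses $\nu=25m(1+a)^{1-t}$. Its result has $\eta\le\sqrt\nu/4$. By (15), (16) and Lemma 4(a), it also has $\beta-1\le\sqrt{2m\nu}$. Substitution in (18) gives (19). ∎

Say that $K$ *suits* a phase if $K$ is admissible, $S_J\ne\emptyset$, and $\|r_i\|\ge1/K$ for all $i\in B$ in all states of the phase. The next lemma gives the quadratic estimate. It does not require $\lambda_J$ to be near a dual solution.

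**LEMMA 6.** *Suppose that $K$ suits a phase and that $\eta\le K^{-26}$ in one of its states. Then*

$$\operatorname{dist}(r,S_J)\le K^4\eta,\qquad\|d\|\le K^{11}\eta,\qquad\eta^+\le K^{25}\eta^2,\tag{20}$$

$$|(\lambda_J^+-\lambda_J^*)^Tw|\le K^{14}\eta\|w\|\qquad(w\in M_J).\tag{21}$$

*Proof.* Since $S_J\neq\emptyset$, we have $r_J\in M_J$. By (K1) there is $r'\in\mathcal A$ with $r'_J=0$ and $\|r-r'\|\le K\eta$. Then $\phi(r')\le3m$, and $r'_i\ne0$ for $i\in B$. By (6), $\|g_B(r')-\lambda_B\|\le(1+2K^2)\eta$.

Let $\bar r$ be the point of $S_J$ nearest to $r'$. We have $\lambda^T(r'-\bar r)=0$ and $(r'-\bar r)_J=0$. Hence (K2) and convexity give

$$\frac{\|r'-\bar r\|^2}K\le\phi(r')-\phi(\bar r)\le(g_B(r')-\lambda_B)^T(r'-\bar r)_B.$$

It follows that $\delta:=\|r-\bar r\|\le(2K+2K^3)\eta\le K^4\eta$. In particular $\bar r_i\ne0$ for $i\in B$, so $\lambda_B^*=g_B(\bar r)$.

Assume first that $\eta>0$. Put $e=r+d-\bar r\in L$ and $q=g_B(r)+W_B(\bar r-r)_B-\lambda_B^*$. By (6),

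$$\|q\|\le4K^2\delta^2+\eta\delta\le5K^{10}\eta^2.$$

By (9),

$$\lambda_B^+-\lambda_B^*=q+W_Be_B,\qquad\lambda_J^+-\lambda_J^*=u-\lambda_J^*+W_Je_J.$$

The vector $\lambda^+-\lambda^*$ is orthogonal to $e$. Put $X^2=\eta\|e_B\|^2+\eta^{-3}\|e_J\|^2$. Using $\|u-\lambda_J^*\|\le K$ and the Cauchy–Schwarz inequality,

$$X^2\le e^TWe=-q^Te_B-(u-\lambda_J^*)^Te_J\le\big(\|q\|^2/\eta+K^2\eta^3\big)^{1/2}X.$$

Thus $X^2\le36K^{20}\eta^3$, and therefore

$$\|e\|\le6K^{10}\eta,\qquad\|e_J\|\le6K^{10}\eta^3,\qquad\|d\|\le\|e\|+\delta\le K^{11}\eta.$$

Another application of (6) gives

$$\eta^+\le\|e_J\|+4K^2\|d\|^2+\eta\|d\|\le K^{25}\eta^2.$$

Since $\|W_B\|\le2K$, we also have

$$\|\lambda_B^+-\lambda_B^*\|\le\|q\|+2K\|e\|\le K^{13}\eta.\tag{22}$$

If $\eta=0$, then $r=\bar r$, $d=0$ and $\lambda_B^+=\lambda_B^*$, so (20) and (22) hold as well.

Finally, lift $w\in M_J$ to $v\in L$ by (K1). From $(\lambda^+-\lambda^*)^Tv=0$ we get $(\lambda_J^+-\lambda_J^*)^Tw=-(\lambda_B^+-\lambda_B^*)^Tv_B$. Now (22) gives (21). ∎

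From here on, decrements are taken on $M=M_J$. A state is *$K$-regular* if $K$ suits its phase and

$$\eta\le K^{-26}\tau,\qquad\Lambda(z,\nu,\lambda_J^*)\le1/5.$$

**LEMMA 7.** *Suppose that $K$ suits a phase and that $\eta\le K^{-26}\tau$ in one of its states. Suppose also that either this state is $K$-regular or its step is accepted. Then the step is accepted, the next state is $K$-regular, and $z^+=z+\Delta$ satisfies*

$$\sum_{i\in J}(1-\|\lambda_i^*\|)\|z_i^+\|\le2m.\tag{23}$$

*Proof.* By (20), $\|d\|\le\tau/4$ and $\eta^+\le\eta/K$. So the first two tests hold, and $\eta^+\le K^{-26}\tau/2$.

Since $U\succeq\nu I$ and $\tau\le\sqrt\nu$, (11) and (21) show that, at any point $z'$,

$$|\Lambda(z',\nu,\lambda_J^+)-\Lambda(z',\nu,\lambda_J^*)|\le K^{14}\eta/\sqrt\nu\le1/100.$$

We have $\Delta\in M_J$ and $u+U\Delta=\lambda_J^+$. Thus $\Delta$ is exactly the Newton correction for $F$ with $c=\lambda_J^+$. Under either hypothesis,

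$$\|\Delta\|_U=\Lambda(z,\nu,\lambda_J^+)\le1/4,$$

which is the third test. By (12), $\Lambda(z^+,\nu,\lambda_J^*)\le1/9+1/100<1/8$.

Let $Y=\nu\|z^+\|^2$, and let $Z$ be the sum in (23). Use the direction $z^+\in M_J$ in (11). With (10) this gives

$$Y+Z-m\le(p(z^+)+\nu z^+-\lambda_J^*)^Tz^+\le\tfrac18\sqrt{m+Y}\le\tfrac18(m+Y).$$

Hence $Y\le2m$ and $Z\le2m$. This proves the fourth test and (23).

It remains to replace $\nu$ by $\nu'=\nu/(1+a)$. This changes the gradient by $-a\nu'z^+$ and reduces the Hessian by a factor of at most $1+a$. By (11),

$$\Lambda(z^+,\nu',\lambda_J^*)\le\frac{\sqrt{1+a}}8+a\sqrt{\nu'}\,\|z^+\|\le\frac{\sqrt{1.04}}8+\frac{\sqrt2}{25}<\frac15.\qquad∎$$

A phase that reaches a regular state therefore never closes. We now bound the time needed to reach one.

**LEMMA 8.** *Let $K$ be admissible. The algorithm reaches a state that is $K$-regular or $K^{29}$-regular within $O(\sqrt m\log K)$ iterations, with an absolute implied constant.*

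*Proof.* Call a phase *late* if it is opened with $\mu=\mu_j\le K^{-112}$, and *early* otherwise.

*A late phase starts in a $K$-regular state.* At its opening, $\tau=\mu^{1/4}\le K^{-28}$, and the gap is at most $5m\mu/4\le K\mu/8$. Let $J^*$ be the set of blocks that vanish on all of $S$. By (K2) with the empty index set,

$$\|r_{J^*}\|\le\operatorname{dist}(r,S)\le K\tau^2\le\tau.$$

So $J^*\subseteq J$.

For $i\notin J^*$, use (K4) to choose $\bar r\in S$ with $\|\bar r_i\|\ge4m/K$. Dual feasibility of $\lambda$ gives

$$\|\bar r_i\|(1-\|\lambda_i\|)\le\psi^*-\lambda^T\bar r\le5m\mu/4.$$

By (17), $\mu(1+s_i)\ge2.3/K$, where $s_i=(1+\|r_i\|^2/\mu^2)^{1/2}$. Since $\mu(1+s_i)\le2\mu+\|r_i\|$, we obtain $\|r_i\|\ge2/K>\tau$. Thus $J=J^*$, and $K$ suits the phase by Lemma 5.

For $i\in B$,

$$\|g(r_i)-\lambda_i\|^2\le2\big(1-\lambda_i^Tg(r_i)\big)\le K(\|r_i\|-\lambda_i^Tr_i).$$

Summing gives $\|g_B-\lambda_B\|\le K\tau^2$, so $\eta\le2K\tau^2\le K^{-26}\tau$. Finally, $\Lambda(0,25m,\lambda_J^*)\le\sqrt m/\sqrt{25m}=1/5$.

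*An early phase either closes soon or becomes regular.* Put $\hat K=K^{29}$. In an early phase $\tau_0>K^{-28}$, so Lemma 5 gives $\|r_i\|\ge1/\hat K$ for $i\in B$. Let $t_*$ be the least positive integer $t$ with

$$2^{-t}\le\hat K^{-52},\qquad20m^2(1+a)^{(1-t)/2}\le K^{-3}/4.$$

Then $t_*=O(\sqrt m\log K)$.

Suppose that $t_*$ steps have been accepted. By (19) and (K2), some $\bar r\in S$ has $\|r-\bar r\|\le1/(2K)$. Hence $\|\bar r_J\|\le1/(2K)+\eta<1/K$. By (K3), $S_J\ne\emptyset$, so $\hat K$ suits the phase.

At this point $\eta\le\tau/2$ and $\tau\le\hat K^{-52}$. If one more step is accepted, (20) gives

$$\eta^+\le\hat K^{25}\tau^2/4\le\hat K^{-26}(\tau/2).$$

If a second step is accepted, Lemma 7 shows that the resulting state is $\hat K$-regular.

*Counting iterations.* There are $N=O(\sqrt m\log K)$ indices $j$ with $\mu_j>K^{-112}$. By Step 4, when a phase is opened after $P$ path steps, the earlier phases have used exactly $P-1$ solves. So every early phase opens within $2N-1$ iterations.

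Consider the last early phase. If it accepts $t_*+2$ steps, it is then regular. Otherwise it closes after at most $t_*+2$ solves, and a late phase opens after at most $t_*+2$ further path steps. In both cases a regular state occurs by iteration $2N+2t_*+3$. ∎

We can now prove the main result.

**THEOREM 9.** *Let $A$ have full row rank, let $b$ and $x^0$ be arbitrary and scaled as in (3), and let $K$ be admissible. In exact arithmetic the F-Weiszfeld algorithm is well defined and has the following properties, where $C$ is an absolute constant.*

*(i) For every $k\ge1$,*

$$\min_{1\le i\le k}\operatorname{gap}(x^i,\lambda^i)\le21m^2\exp\Big(-\frac k{156\sqrt m}\Big).$$

*(ii) The sequence $\{x^k\}$ converges to a solution $x^*$ of (2). The sequence $\{\lambda^k\}$ is bounded, and each of its limit points is a dual solution.*

*(iii) Let $r^*=r(x^*)$, $B=\{i:r_i^*\ne0\}$ and*

$$E_k=\|A^T(x^k-x^*)\|+\|\lambda_B^k-g_B(r^*)\|.$$

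*There is $k_0\le C\sqrt m\log K$ such that, for all $k\ge k_0$,*

$$E_{k+1}\le K^CE_k^2,\qquad\max\{E_k,\ \psi(x^k)-\psi^*\}\le10^{-2^{k-k_0}}.$$

*(iv) If linear independence holds at $x^*$, the full pair $(x^k,\lambda^k)$ converges Q-quadratically. If either linear independence or strict complementarity holds at $x^*$, then $\operatorname{gap}(x^k,\lambda^k)=O(E_k)$.*

*Proof.* The matrices $W$ are positive definite, and Lemma 5 keeps the residuals in $B$ nonzero. Hence all steps are defined.

(i) After $k$ iterations, let $P$ be the number of path steps and $T$ the number of solves in the most recently opened phase. Earlier phases have used at most $P-1$ solves, so $k\le2P-1+T$.

If $P\ge k/3$, apply Lemma 4(b). Otherwise the most recent phase has at least $T-1>k/3$ accepted steps, and we apply (19). In both cases some gap is at most $20m^2(1+a)^{1-k/6}$. Now use $a\le1/25$ and $\ln(1+a)\ge1/(26\sqrt m)$.

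(ii) and (iii). Lemma 8 gives an iteration $k_0$ with a $\hat K$-regular state, where $\hat K\in\{K,K^{29}\}$. By Lemma 7, all later steps are accepted and all later states are $\hat K$-regular. For $k\ge k_0$, Lemma 6 gives

$$\eta_{k+1}\le\hat K^{25}\eta_k^2\le\eta_k/10,\qquad\|r^{k+1}-r^k\|\le\hat K^{11}\eta_k.$$

Thus $r^k$ converges to some $r^*$, with $\|r^k-r^*\|\le2\hat K^{11}\eta_k$. By (20), $r^*\in S_J$. Full row rank gives $x^k\to x^*$.

The blocks of $r^*$ outside $J$ have norm at least $1/\hat K$. So the set $B$ of the final phase is the set $B$ in (iii). By (6) and (7),

$$E_k\le\hat K^{13}\eta_k,\qquad\eta_k\le3\hat KE_k.\tag{24}$$

It follows that $E_{k+1}\le\hat K^{41}E_k^2$.

Since $\hat K^{25}\eta_{k_0}\le1/\hat K$, induction gives $\hat K^{25}\eta_k\le\hat K^{-2^{k-k_0}}$. Together with (24) and $\psi(x^k)-\psi^*\le\sqrt m\,E_k$, this proves (iii).

By (19), $\beta(\lambda^k)\to1$. Also $A\lambda^k=0$, $\lambda_B^k\to g_B(r^*)$ and $r_J^*=0$. Theorem 2 now gives the statement about $\{\lambda^k\}$.

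(iv) We have $A_J(\lambda_J^k-\lambda_J^*)=-A_B(\lambda_B^k-\lambda_B^*)$. Under linear independence this implies $\|\lambda^k-\lambda^*\|=O(E_k)$. The full pair therefore converges Q-quadratically, and $\beta(\lambda^k)-1=O(E_k)$.

Under strict complementarity, choose $\lambda^*$ with $\|\lambda_i^*\|<1$ for all $i\in J$. Then (23) shows that $z$ stays bounded. By (17), the blocks of $p(z)+V(z)\Delta$ stay a fixed distance inside the unit ball, while $\nu(z+\Delta)\to0$. By (15), $\|\lambda_i^k\|\le1$ for $i\in J$ and large $k$. Hence $\beta(\lambda^k)-1\le\eta_k$.

In both cases (18) and (24) complete the proof. ∎

For unscaled data, the bounds on gaps and objective values are multiplied by $4\|r(x^0)\|$. If $x^0$ is the least squares solution of $A^Tx=b$, then $\|r(x^0)\|\le\psi^*$, so they become bounds on the relative error.

## 7. A Highly Degenerate Example.

The number $K$ can be small even when the dual problem is extremely ill conditioned. The following chain is modeled on the examples used to show that conic error bounds can have exponentially small exponents [14]. For $m\ge2$ let

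$$\psi(x)=\sum_{i=1}^m\|(x_{i-1}-x_i,\ x_i)\|,$$

where $x_0=\xi>0$ and $x_m=0$ are fixed and $x=(x_1,\dots,x_{m-1})$. Start from the least squares solution and scale as in (3). Then $\xi=\|r(0)\|\ge1/4$.

The first components of the residuals sum to $\xi$. Using $\|(\alpha,\gamma)\|-\alpha\ge\gamma^2/(2\|(\alpha,\gamma)\|)$ for nonzero blocks, we obtain

$$\psi(x)-\xi\ge\frac{\|x\|^2}{2\psi(x)}.$$

So $x^*=0$ is the only solution. Since $\|A^Tx\|^2\le5\|x\|^2$, conditions (K2)–(K4) hold with $K=30m$.

For (K1), regard the components of $v=A^Tx$ as differences along the edges of a graph with a grounded node. The blocks in $J$ select a subgraph. On each connected component not containing the ground, shift $x$ so that it vanishes at one node. The resulting $x'$ has the same $v_J$ and satisfies $|x_i'|\le\sqrt{2m}\,\|v_J\|$. Hence $\|A^Tx'\|\le4m\|v_J\|$.

Thus $K=30m$ is admissible, and quadratic convergence begins within $O(\sqrt m\log m)$ solves.

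Now write $\lambda_i=(\alpha_i,\gamma_i)$. The equation $A\lambda=0$ reads $\alpha_{i+1}=\alpha_i-\gamma_i$, and the dual value is $\xi\alpha_1$. The only dual solution has $\lambda_i^*=(1,0)$ for all $i$. Linear independence fails, and strict complementarity fails in each of the $m-1$ vanishing blocks.

For small $\epsilon_1>0$, set $\epsilon_{i+1}=\epsilon_i+\sqrt{\epsilon_i}$ and $\lambda_i=(1-\epsilon_i,\sqrt{\epsilon_i})$. This multiplier is dual feasible and has gap $\xi\epsilon_1$ at $x^*$. Yet its distance from $\lambda^*$ is at least $\epsilon_1^{2^{-m}}$. Any error bound for the multipliers in terms of the gap therefore has exponent at most $2^{-m}$. This exponent has no effect on the bound of Theorem 9.

## 8. Conclusion.

We have shown that one weighted least squares solve per iteration suffices for a global linear rate and for quadratic convergence on every problem (2) with $A$ of full row rank. The linear independence and nonzero residual assumptions of [7] are not needed, and the whole primal sequence converges. The quadratic stage begins after $O(\sqrt m\log K)$ solves, where $K$ is defined without reference to multipliers.

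The theorem concerns the modified algorithm. By Proposition 1, its rate cannot hold for the original one. When both linear independence and strict complementarity fail, the iterates still converge quadratically, but we have proved only a linear rate for the duality gap that certifies them. We have not bounded $\log K$ by the length of the input. Finally, the weights $\eta^{-3}$ become very large, so a floating point version would need a stable method for strongly weighted least squares problems [15]. We have not carried out numerical experiments.
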